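# Supermartingales, Predictable Threads and the Size-Change Principle

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine when a finite collection of local supermartingale inequalities forces a recursive probabilistic program to terminate almost surely. The inequalities form size-change graphs with two kinds of arc. *Sure* arcs compare a caller with a single call. *Mean* arcs hold only in expectation, and may sum over several calls. With mean arcs the classical size-change principle is unsound. We replace it by a criterion that asks for descending threads to be *predictable*, unless all their arcs are sure. The criterion is necessary and sufficient for unambiguous systems, in which two threads never separate and meet again. If all arcs are mean arcs, it is necessary and sufficient for all polynomially ambiguous systems. Both classes allow fan-in, fan-out and arbitrary choice of control flow, and in both the problem is PSPACE-complete. For unrestricted systems we give a sound, decidable game, and prove that the exact problem is undecidable. The programs may be higher-order, sample from continuous distributions, and use nested and non-affine recursion.

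## I. INTRODUCTION

A termination proof is easier to find if it can be assembled from local facts. For deterministic programs, the size-change principle of Lee, Jones and Ben-Amram [2] performs this assembly automatically. One records which arguments of each call are bounded by which parameters of the caller. The program terminates if, along every infinite sequence of calls, these inequalities join up into an infinitely descending *thread*. The test is decidable, and it extracts everything the inequalities imply: if it fails, some program satisfying them diverges.

For probabilistic programs the corresponding goal is *almost sure termination* (AST), and the standard tool is a ranking supermartingale, a quantity that decreases on average [4, 5]. Kenyon-Roberts and Ong [1] brought this method to PPCF, a higher-order language with continuous sampling. They suggested that supermartingales could give a common account of size-change termination and its probabilistic relatives, and they asked for ways to automate the construction of ranking functions. Complete supermartingale rules have since been found [6–8]. These guarantee that a global certificate exists. They do not tell us whether the local facts we already have are enough.

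The obvious combination of the two methods fails. Write $\oplus$ for a fair choice, and let
$$
\begin{aligned}
f(x)&=\text{if } x<1 \text{ then } 0 \text{ else } g(2x-2,0)\oplus g(0,2x-2),\\
g(y,z)&=\text{if } y\ge z \text{ then } f(y) \text{ else } f(z).
\end{aligned}\tag{1}
$$
Each argument of $g$ has expectation $x-1$, and $g$ passes one of them on unchanged. So every infinite call sequence has a descending thread. Yet $f(2)$ never terminates. Which thread survives is decided after the coin is tossed, and the sizes along it are not a supermartingale.

*Contributions*

We introduce *size-change systems* with sure and mean arcs. A system is *terminating* if every PPCF term that satisfies its inequalities is AST. A system contains no probabilities and no numerical weights. Strict mean arcs need only decrease by an antitone amount, as in [1], so programs with infinite expected runtime are covered.

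Our main result (Thm. IV.3) characterises termination for unambiguous systems, and for polynomially ambiguous systems with only mean arcs. The classical test examines one loop at a time. Ours examines a *family* of loops that have the same effect on variables. It asks for a decreasing variable whose thread either uses only sure arcs, or takes each mean arc in a way that can be announced in advance. In both classes, deciding termination is PSPACE-complete (Thm. V.1), the same complexity as in the deterministic case.

The proof goes through a finite game. A winning strategy proves termination of any system (Thm. III.3), and this contains both the classical principle and the soundness of antitone ranking functions [1, Thm. V.6]. When there is no winning strategy, we extract a bad family of loops from the opponent's strategy and turn it into a divergent program.

Some restriction on ambiguity is needed: the set of all terminating systems is not recursively enumerable (Thm. V.2). As in the classical principle, the sizes and the local inequalities are the input to the method.

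*Outline:* Sec. II defines size-change systems. Sec. III introduces the game and proves it sound. Sec. IV gives the criterion, and Sec. V the algorithmic results. Sec. VI discusses related work and further directions.

*Additional materials:* The constructions of divergent programs and the proofs for Sec. V are in the appendices.

## II. SIZE-CHANGE SYSTEMS FOR PPCF

### A. Calls

PPCF [1] is the simply-typed call-by-value lambda calculus with real numerals, measurable primitive functions, conditionals, a recursion operator $\mathsf Y$, and a term $\mathsf{sample}$ that draws uniformly from $[0,1]$. We use two properties of its semantics. The run of a closed term is a Markov chain. If $E$ is an evaluation context and $P$ is closed, then $P$ is reduced inside $E[P]$ exactly as it would be alone, until it becomes a value.

Let $d(N)$ be the probability that $N$ never reaches a value. The function $d$ is measurable, and $N$ is AST when $d(N)=0$.

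**Definition II.1.** Let $\mathcal C$ be a measurable set of closed non-values, and consider the run of $N\in\mathcal C$. Put $\tau_0=1$. For $j\ge1$:

- $\sigma_j$ is the first time $\ge\tau_{j-1}$ at which the current term has the form $E[P]$ with $P\in\mathcal C$;
- $P_j$ is the outermost such $P$;
- $\tau_j$ is the time at which this occurrence has become a value.

The $P_j$ with $\sigma_j<\infty$ are the *calls* of $N$. We say $\mathcal C$ is a *call set* if, for every $N\in\mathcal C$, almost every infinite run of $N$ has a call with $\tau_j=\infty$.

In examples written as recursive equations, $\mathcal C$ consists of the redexes at which a recursive function receives its last argument.

### B. Systems

**Definition II.2.** A *size-change system* $\mathcal G$ has a set $X$ of $n\ge1$ *variables*, and finite sets of *cases* and *sites*. Each site belongs to one case, and has a non-empty set of *successor* cases and a finite set of *arcs*. An arc $e:x\to y$ joins two variables, is either *sure* or *mean*, and has a label $s_e\in\{0,1\}$. It is *strict* if $s_e=1$.

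**Definition II.3.** A *description* of a term $M$ by $\mathcal G$ consists of:

- a call set $\mathcal C\ni M$;
- a case $c(N)$ and sizes $|N|_x\in[0,\infty)$ for $x\in X$, measurable in $N\in\mathcal C$;
- for each call of $N$, a site of $c(N)$, measurable in the run up to that call;
- an antitone (non-increasing) function $\epsilon:[0,\infty)\to(0,\infty)$.

For every $N\in\mathcal C$ and every site $t$ of $c(N)$ we require the following.

(i) Almost surely, for every call $P$ at $t$, the case $c(P)$ is a successor of $t$.

(ii) If $t$ has a sure arc, then almost surely there is at most one call $P$ at $t$, and $|P|_y\le|N|_x-s_e$ for each sure arc $e:x\to y$ of $t$.

(iii) For each mean arc $e:x\to y$ of $t$,
$$\mathbb E\Big[\sum_{P\text{ called at }t}|P|_y\Big]\le |N|_x-s_e\,\epsilon(|N|_x).$$

The system is *terminating* if every term it describes is AST.

One evaluation may use several sites. A site with only mean arcs may stand for any number of calls.

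A *path* is a sequence $c_0t_0c_1t_1\cdots$ in which $t_k$ is a site of $c_k$ with successor $c_{k+1}$. A *thread* along it is a sequence of arcs $e_k,e_{k+1},\dots$, starting at any position, such that $e_j$ belongs to $t_j$ and ends where $e_{j+1}$ begins. A thread is *sure* if all its arcs are sure, and *descending* if infinitely many are strict.

**Example II.4** (Nested higher-order recursion). For $m,r\ge0$ and a $\mathsf Y$-free function $g$, let
$$
A\,g\,m\,r=\begin{cases}|g\,r|&\text{if } m<1,\\ A\,g\,(m-1)\,1&\text{if } m\ge1,\ r<1,\\ A\,(g\circ g)\,(m-1)\,\big(A\,g\,m\,(r+2\,\mathsf{sample}-1)\big)&\text{otherwise.}\end{cases}
$$
This is an Ackermann recursion whose inner loop is an unbiased random walk. Take one case per line, one site per recursive call, and sizes $m$ and $p=\ln(1+r)$.

The inner call has a non-strict sure arc $m\to m$. It also has a strict mean arc $p\to p$, because for $U$ uniform on $[-1,1]$,
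$$\mathbb E\ln(1+r+U)=p+\tfrac12\mathbb E\ln\big(1-U^2/(1+r)^2\big)\le p-e^{-2p}/6 .$$
The other two sites have just a strict sure arc $m\to m$. No information about returned values is needed beyond non-negativity.

## III. SUPERMARTINGALES ALONG THREADS

### A. The divergent chain

A divergent run contains an infinite chain of nested calls, but this chain is only known in hindsight. A Doob transform by $d$ makes it a Markov chain. Fix a description of $M$, and for measurable $g\ge0$ put
$$K_tg(N)=\mathbb E\sum_{P\text{ called at }t}g(P).$$

**Lemma III.1.** *If $d(M)>0$, there is a Markov chain $M=N_0,t_0,N_1,t_1,\dots$ with $d(N_k)>0$ and the following properties. Almost surely its cases and sites form a path, and its sizes satisfy the sure arcs. If $\mathcal F_k$ is the history up to $N_k$, then for each site $t$ of $c(N_k)$,*
$$\mathbb E\Big[\mathbf 1_{\{t_k=t\}}\frac{g(N_{k+1})}{d(N_{k+1})}\,\Big|\,\mathcal F_k\Big]\le\frac{K_tg(N_k)}{d(N_k)}.\tag{2}$$

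*Proof.* Up to a null set, divergence of $N$ is the disjoint union of the events $\{\sigma_j<\infty=\tau_j\}$. The strong Markov property at $\sigma_j$ gives $d(N)=\sum_tK_td(N)$. So, for $d(N)>0$,
$$Q(N,\{t\}\times D)=K_t(d\,\mathbf 1_D)(N)/d(N)$$
is a probability kernel concentrated on $\{d>0\}$. The chain with this kernel satisfies (2). Any property that almost surely holds of all calls of $N$ also holds $Q(N,\cdot)$-almost surely. □

We also use the following form of the supermartingale convergence theorem. Let $Z_k,\Delta_k\ge0$ be finite and adapted, with $\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k-\Delta_k$ for $k\ge k_0$. Then
$$\sup_kZ_k<\infty\quad\text{and}\quad\sum_k\Delta_k<\infty\quad\text{a.s.}\tag{3}$$
Indeed, $Z_k+\sum_{k_0\le j<k}\Delta_j$ is a non-negative supermartingale given $\mathcal F_{k_0}$.

### B. The token game

A maximum of sizes behaves well along sure arcs. Along mean arcs it does not, as (1) shows. So a proof may track several threads at once, but must commit itself before crossing a mean arc.

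An *order* for a non-empty set $S\subseteq X$ at a case $c$ names a site $t$ of $c$ and one of two actions:

- *follow* a mean arc $x\to y$ of $t$ with $x\in S$, with result $\{y\}$;
- *spread*, with result the set of targets of the sure arcs of $t$ that leave $S$.

**Definition III.2.** In the *token game*, Refuter first picks $c_0$. In round $k$, Prover announces an order at $c_k$ for every non-empty $S$. Refuter then picks a site $t_k$ of $c_k$ and a successor $c_{k+1}$. Prover wins if a case without sites is reached.

In every round, a *token* is born on every non-empty set. A token moves to the result of the order for its current set. It dies if that result is empty or the order's site is not $t_k$.

A token *carries* an infinite thread if the thread starts in the token's set at birth and, in every round, the thread's arc is the one followed or is a sure arc along which the token spreads. Prover wins an infinite play if some descending thread is sure or is carried by a token.

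A Büchi automaton can guess the token and the thread, so the winning condition is $\omega$-regular. By the Büchi–Landweber theorem [16], one player has a finite-memory winning strategy, and the winner is computable.

**Theorem III.3** (Soundness of the game). *If Prover wins the token game of $\mathcal G$, then $\mathcal G$ is terminating.*

*Proof.* Suppose $\mathcal G$ describes $M$ and $d(M)>0$. Let the chain of Lem. III.1 play for Refuter against a winning strategy. The orders of round $k$ are then $\mathcal F_k$-measurable. Sizes are non-negative, so almost surely no sure thread descends.

Fix one of the countably many tokens, and let $S_k$ be its set in round $k$. Attach a bit $b_k(x)$ to each $x\in S_k$. The bits are $0$ at birth and after a follow. After a spread, put
$$b_{k+1}(y)=\max\{\max(b_k(x),s_e): e:x\to y\text{ a sure arc of }t_k,\ x\in S_k\}.$$
Let $U_k=\max_{x\in S_k}(|N_k|_x+b_k(x))$, with $U_k=0$ after death. Let $Z_k=U_k/d(N_k)$.

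Let $t$ be the site of the token's order. Then $U_{k+1}=\mathbf 1_{\{t_k=t\}}g(N_{k+1})$, where $g$ is one of finitely many functions and is determined by $\mathcal F_k$.

- For a spread, Def. II.3(ii) gives $K_tg(N_k)\le U_k$, since $\max(b,s)-s\le b$. Put $\Delta_k=0$.
- For a follow of $e:x\to y$, put $\Delta_k=b_k(x)+s_e\epsilon(U_k)$. Def. II.3(iii) and antitonicity give $K_tg(N_k)\le U_k-\Delta_k$.

Put $\Delta_k=0$ after death. By (2) and $d\le1$, we have $\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k-\Delta_k$. By (3), $U_k\le Z_k$ is almost surely bounded. The non-zero $\Delta_k$ are therefore bounded away from $0$, and by (3) again there are only finitely many.

Suppose the token carries a descending thread. That thread has infinitely many mean arcs, since no sure thread descends. Each of its strict arcs makes $\Delta_k>0$, either at once or at the next mean arc. This is a contradiction. So Prover almost surely loses, although the strategy was winning. □

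If every arc is sure, Prover wins exactly when every infinite path has a descending thread. This is the classical principle.

## IV. PREDICTABLE THREADS

### A. The criterion

A *loop* at $c$ is a non-empty finite path $u$ from $c$ to $c$. Its *relation* $\rho_u\subseteq X\times X$ consists of the pairs joined by a thread along the whole of $u$.

**Definition IV.1.** A system is *unambiguous* if along each finite path there is at most one thread from any given variable to any given variable. It is *polynomially ambiguous* if along each loop there is at most one thread from any variable to itself.

The second condition is the usual test for the number of threads to grow polynomially [17]. A system is unambiguous if no two arcs of a site share a target (no fan-in), or if no two share a source (no fan-out). An unambiguous system may also have both fan-in and fan-out.

For the rest of this section, $\mathcal G$ is polynomially ambiguous.

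A *family* is a non-empty set $T$ of loops at the same case, all with the same relation $\rho$, where $\rho\rho=\rho$. A variable $x$ is *fixed* if $x\,\rho\,x$. Each $u\in T$ then has a unique thread from $x$ to $x$, the *spine* of $x$ in $u$. The variable *decreases* in $T$ if one of its spines has a strict arc.

**Definition IV.2.** A family *forks* if two members begin with the same $c_0t_0\cdots c_k$ and continue with different sites.

A fixed variable $x$ is *predictable* in $T$ if $T$ does not fork and the following holds. Whenever two members begin with the same $c_0t_0\cdots c_kt_k$, and the spine of $x$ in one has a mean arc at position $k$, the spine of $x$ in the other has the same arc there.

A *witness* for $T$ is a fixed variable that decreases in $T$, and either is predictable in $T$ or has only sure spines.

**Theorem IV.3** (Size-change principle for supermartingales). *Let $\mathcal G$ be polynomially ambiguous.*

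*(i) If every family has a witness, then $\mathcal G$ is terminating.*

*(ii) Suppose $\mathcal G$ is unambiguous or has only mean arcs. If $\mathcal G$ is terminating, then every family has a witness.*

In a family with one member, every fixed variable is predictable. Such families give the classical test on idempotent loops.

**Example IV.4.** For program (1), split the calls of $g$ into two cases according to the test. The two loops through $g$ form a family. Its only fixed variable is $x$, whose spines begin with different mean arcs. There is no witness.

For Ex. II.4, if a family uses only the inner site, then $p$ is a witness. Otherwise $m$ is a witness. So $A\,g\,m\,r$ is AST.

**Example IV.5** (Antitone ranking functions). Let $f$ be an antitone ranking function on $M$ in the sense of [1]. Take all reachable non-values as the call set, so the only possible call of a term is its reduct. Use two cases with one site each: $\mathsf Y$-steps and other steps. Let $b(N)$ be the maximum number of steps that the skeleton of $N$ can take before a $\mathsf Y$-step or a value; it is finite by [1, App. A].

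The first site has a strict mean arc $f\to f$. The second has a mean arc $f\to f$ and a strict sure arc $b\to b$. Every family has $f$ or $b$ as a witness, and we recover [1, Thm. V.6].

### B. From witnesses to a winning strategy

*Proof of Thm. IV.3(i).* Say that a thread is *returning* if each of its finite segments can be continued, along some path, back to the case and variable at which that segment began. Equivalently, the thread stays in one strongly connected component of the graph on pairs (case, variable). Spines are returning. Two returning threads along the same finite path, with the same endpoints, are equal: otherwise a common continuation would contradict polynomial ambiguity.

We play a variant of the token game. After each move, a token is cut down to those variables that lie, at the new case, in the component where it was born. (Tokens are now born only on sets within a single component.) Every carried thread is then returning.

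The variant is still $\omega$-regular. Thm. III.3 holds for it too, because cutting down a token only lowers $U_{k+1}$, so that $U_{k+1}\le\mathbf 1_{\{t_k=t\}}g(N_{k+1})$ in that proof. It therefore suffices to show that Prover wins the variant.

Suppose instead that Refuter has a finite-memory winning strategy. Its reachable configurations form a finite multigraph $H$. Each vertex has a case, and one outgoing edge for each announcement by Prover. The edge is labelled with that announcement and with Refuter's site. Refuter wins every infinite walk in $H$, since it is a suffix of a play he wins.

*Step 1: a subgraph in which tokens survive whenever they can.* A *plan* on a subgraph $B$ is a partial function $A$ assigning orders to pairs $(q,S)$, where $q$ is a vertex of $B$ and $S$ is a non-empty set within one component. We require that, if $A(q,S)$ is defined, then every edge $q\to q'$ of $B$ uses the site of that order, and $A(q',S')$ is defined for the resulting set $S'$.

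Say that $B$ *obeys* $A$ if, at each of its vertices $q$, its outgoing edges are exactly those of $H$ whose announcement extends $A(q,\cdot)$. A bottom strongly connected component of $H$ obeys the empty plan. Among the strongly connected subgraphs that obey some plan, choose $B$ with fewest edges, and let $A$ be its plan.

*Claim.* If $A'$ is any plan on $B$ and $A'(q,S)$ is defined, then the token born on $S$ at $q$ survives along every infinite walk in $B$.

To see this, extend $A$ by $A'$ wherever $A$ is undefined. The result $A''$ is a plan on $B$. Delete the edges whose announcement does not extend $A''$. Each vertex keeps an edge, because orders for different sets can be chosen independently. A bottom strongly connected component of what remains obeys the restriction of $A''$. By minimality it is all of $B$. So the token always receives the orders of $A''$, and never dies.

*Step 2: a family that covers every continuation.* Fix a vertex $q_0$ of $B$. The relations of the non-empty closed walks at $q_0$ form a finite semigroup $\mathcal M$. Its minimal ideal contains an idempotent $\rho$, and $\rho\mathcal M\rho$ is a group with identity $\rho$ (see e.g. [18]).

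Choose a closed walk $w$ with relation $\rho$. Let $W$ be the set of closed walks at $q_0$ in $B$ that begin with $w$ and have relation $\rho$. Then:

$(*)$ every finite walk in $B$ beginning with $w$ is a proper prefix of a member of $W$.

Indeed, extend it to a closed walk $wv$. The relation of $wvw$ lies in the group, so some power of $wvw$ is in $W$.

The loops underlying $W$ form a family. Let $x$ be a witness, and choose $u\in W$ in which its spine has a strict arc. Repeating that spine gives a descending thread $\theta$ along $u^\omega$. Refuter wins this walk, so $\theta$ is not sure. Hence $x$ is predictable.

*Step 3: predictability gives a plan.* Along any $v\in W$, start with $S_0=\{x\}$. Let the order $o_k$ follow the spine's arc at position $k$ if that arc is mean, and spread along its site otherwise. Let $S_{k+1}$ be the resulting set. It contains the spine's next variable, so it is non-empty.

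By predictability and induction, for $k<|v|$ both $S_k$ and $o_k$ depend only on the first $k$ edges of $v$. Put $A'(q_k,S_k)=o_k$ for all $v\in W$ and $|w|\le k<|v|$, where $q_k$ is the vertex of $v$ at position $k$. If several orders are offered for one pair, choose any of them.

This is a plan. By $(*)$, the first $k$ edges of $v$ followed by any edge $q_k\to q'$ of $B$ form a proper prefix of some $v'\in W$. Since $v'$ has the same $o_k$, the edge uses the right site and leads to a pair in the domain of $A'$.

*Step 4: the surviving token carries the spine.* Apply Step 3 to $uu\in W$. By the Claim, the token born on $S_{|w|}$ at position $|w|$ of $u^\omega$ survives. By König's lemma it carries an infinite thread. Extend this thread backwards through $S_{|w|-1},\dots,S_0$, obtaining a returning thread $\theta'$ from $x$.

Some variable $y$ occurs on $\theta'$ at the end of infinitely many copies of $u$. Suppose it occurs after $i$ copies and after $j>i$ copies. Along $u^j$ we then have two returning threads from $x$ to $y$. One is the initial part of $\theta'$. The other follows $\theta$ for $j-i$ copies and then the first $i$ copies of $\theta'$. They are equal, so $\theta'$ agrees with $\theta$ for $j-i$ copies.

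Letting $j$ grow gives $\theta'=\theta$. Thus a descending thread is carried along $u^\omega$, contradicting Refuter's win. □

### C. Necessity

Part (ii) is proved in Appendix A. The main idea is that an unpredictable mean arc allows a rigged bet. The program adds a fair random increment to the target of the arc. If the increment is positive, it continues along a loop whose spine uses the arc. If it is negative, it continues along a loop whose spine does not. A fork can be exploited similarly, by making both calls and abandoning the unlucky descendants.

*Remark* IV.6. The extra hypothesis in (ii) cannot be dropped. Take variables $b,x,y$ and three cases with one site each. Every site has a non-strict sure arc $b\to b$.

- The first site also has a sure arc $x\to x$ and a mean arc $x\to y$, both non-strict. It leads to either of the other cases.
- The other two lead back. Each has a non-strict sure arc $b\to x$. One has a strict sure arc $x\to x$, and the other a strict sure arc $y\to x$.

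This system is polynomially ambiguous, and its two shortest loops at the first case form a family without a witness. But after one loop, $x$ is bounded by the initial value $\beta$ of $b$. By Markov's inequality, with probability at least $1/(2\beta+1)$ each further loop is either not completed or lowers $x$ by at least $1/2$. So the system is terminating.

## V. COMPLEXITY AND UNDECIDABILITY

Families may be infinite, but the absence of a witness can be checked two loops at a time.

**Theorem V.1.** *Deciding whether a system is terminating is PSPACE-complete for unambiguous systems, and for polynomially ambiguous systems with only mean arcs.*

When threads can separate and meet again without restriction, mean arcs can express averaging. A system can then simulate a probabilistic automaton, even though it contains no probabilities.

**Theorem V.2.** *The set of terminating systems is not recursively enumerable. This holds even for systems with only mean arcs and one site per case.*

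Hence no effective proof system, including the token game, is sound and complete for all systems. Both theorems are proved in Appendix B.

## VI. RELATED WORK AND FURTHER DIRECTIONS

Size-change graphs, threads and the test on idempotents come from [2], and were extended to the lambda calculus by Jones and Bohr [3]. Ben-Amram [13] studies deterministic graphs with integer differences. That problem is undecidable in general and PSPACE-complete without fan-in. Its difficulty comes from the weights, whereas ours comes from when random choices are revealed.

The language and the antitone decrease condition are those of [1], which builds on McIver et al. [5]. Kenyon-Roberts' thesis [6] gives a complete version of the method. Majumdar and Sathiyanarayana [7] give complete rules for discrete programs, and Labbadi et al. [8] for general Markov processes. Our notion of exactness is different: the local inequalities are given, and we decide what follows from them.

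Lexicographic ranking supermartingales [10] combine several quantities in a fixed order. Chen and He [11] combine supermartingales with an $\omega$-regular decomposition of a program. Dal Lago and Grellois [9] give sized types for affine probabilistic recursion, and Beutner and Ong [12] treat non-affine recursion by counting calls. These are sufficient conditions for AST. We know of no published exact criterion for size-change graphs whose arcs hold in expectation.

Resolving nondeterminism online with many tokens is the idea behind explorable automata [14] and population control [15]. Our game adapts it, with tokens on sets to account for sure arcs. The structure of unambiguous idempotents used in Lem. A.2 is classical [18]. The proof of Thm. V.2 uses the amplification of Gimbert and Oualhadj [21], repetition with summable errors as in [22], and the simulation of a coin by two players' choices as in [23].

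*Further directions:* We leave open the decidability of polynomially ambiguous systems with both kinds of arc. Rem. IV.6 shows that boundedness then provides a further reason for termination. One could also allow sure arcs at a site that stands for several calls, which Def. II.3 excludes.

*Conclusions:* A descending thread of expected inequalities need not prove termination. For the two classes of Thm. IV.3(ii), predictability is exactly the missing condition, and it can be checked in polynomial space.

## APPENDIX A: SUPPLEMENTARY MATERIALS FOR SEC. IV

A *process* for $\mathcal G$ is a countable set of states. Each state has a case, sizes, and a probability distribution on lists of at most two pairs (site, state). Reading the entries as calls, we require Def. II.3(i)–(iii) with $\epsilon=1$. Drawing lists independently generates a tree from each state.

**Lemma A.1.** *If some state of a process for $\mathcal G$ generates an infinite tree with positive probability, then $\mathcal G$ is not terminating.*

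*Proof.* Code the pairs (site, state) by natural numbers. Choose measurable $g_1,g_2$ so that, for uniform $u$, the pair $(g_1(z,u),g_2(z,u))$ codes the random list of $z$, with $-1$ for a missing entry. Let $V$ be the value to which
$$\mathsf Y\lambda f.\lambda z.(\lambda u.\,B_1+B_2)\,\mathsf{sample},\qquad B_i=\mathsf{if}\big(g_i(z,u)<0,\ 0,\ f(g_i(z,u))\big),$$
reduces. The terms $V\,\underline z$, for codes $z$, form a call set.

The calls of $V\,\underline z$ are an initial segment of the list drawn. Sizes are non-negative, so the inequalities are inherited. Evaluation traverses the tree depth first, and diverges exactly when it is infinite. □

Let $T$ be a family with relation $\rho$ in a polynomially ambiguous system. A *lap* is a concatenation of members of $T$; it also has relation $\rho$.

**Lemma A.2.** *The relation $\rho$ is transitive and antisymmetric. Along a sequence of laps of length at most $L$, every finite thread has at most $(n+1)L$ arcs outside whole spines of laps.*

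*If $\mathcal G$ is unambiguous, distinct fixed variables are unrelated by $\rho$. The whole spines on a thread are then consecutive and belong to one variable. If the thread starts at position $k$, the first of them is preceded by at most $k+1$ laps of the path.*

*Proof.* Transitivity follows from idempotence. If $x\,\rho\,y\,\rho\,x$, then $x$ is fixed, and along two laps there are threads $x,y,x$ and $x,x,x$. So $y=x$.

Let $p_0\,\rho\,p_1\,\rho\cdots\rho\,p_m$ be the variables of a thread at the lap boundaries. This sequence changes value at most $n-1$ times, and a lap without a change is crossed by a spine. Allowing for two incomplete laps gives the bound.

Now let $\mathcal G$ be unambiguous. If $i\,\rho\,i'$ are fixed, the threads $i,i,i'$ and $i,i',i'$ coincide, so $i=i'$. Since $\rho=\rho^n$, the pigeonhole principle shows that every related pair factors through a fixed variable.

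For $0<j<m$ we thus have $i\,\rho\,p_j\,\rho\,i'$ with $i,i'$ fixed. Then $i=i'$, and $p_j=i$ by antisymmetry. So $p_1=\dots=p_{m-1}$, and the whole spines, if there are any, form one run starting at $p_0$ or $p_1$. At most $k$ laps precede $p_0$. □

*Proof of Thm. IV.3(ii).* Let $T$ have no witness. Finitely many members suffice to exhibit a fork, if there is one, and to show that each decreasing variable is unpredictable and has a mean arc on some spine. So we may assume $T$ is finite. We construct a process as in Lem. A.1.

*Sizes for Cases 1 and 2.* Each branch of the process will be a sequence of laps of length at most $L$, and a state is the finite history of a branch. Put
$$a=2L+2,\qquad R=(a+1)\big((n+1)L+2\big).$$
Each occurrence of an arc $e$ receives a *bonus* $\gamma_e\in\{-a,0,a\}$, which is $0$ unless specified. Its *weight* is $\gamma_e-s_e$. The sizes along a branch are $v_0(x)=R$ and
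$$v_{k+1}(y)=\min\Big(R+a(k+1),\ \min_{e:x\to y\text{ in }t_k}\big(v_k(x)+\gamma_e-s_e\big)\Big).$$
A call is omitted if it would have a size below $a+1$. Each state uses each site at most once. Hence all arcs with bonus $0$ are satisfied, and so are the arcs of unused sites.

Every size equals $R+ak$ plus the weight of a possibly empty thread starting at some position $k$. By Lem. A.2, no call is omitted on a branch with the following property:

$(\dagger)$ on every thread starting at position $k$, the whole spines have total weight at least $-a(k+1)$.

*Case 1: $T$ forks.* Let $u^+,u^-$ be a forking pair, and let $z$ be the concatenation of all members of $T$. A lap has two stages.

1. Repeat $|z|+1$ times: follow the common part of $u^\pm$, make both calls at the fork, and complete $u^+$ in one and $u^-$ in the other.
2. Follow $z$, making each call only with probability $1/2$, and giving every mean arc the bonus $a$.

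The mean arcs hold, because $\frac12(v-s+a)\le v-s$ when $v\ge a+1$.

The spine of a decreasing variable contains a mean arc in $z$, so it has weight at least $a-L>0$ in each lap. Other spines have no strict arcs. Thus $(\dagger)$ holds on every branch.

The numbers of descendants after successive laps form a Galton–Watson process with mean $2^{|z|+1}2^{-|z|}=2$. It survives with positive probability.

*Case 2: $T$ does not fork and $\mathcal G$ is unambiguous.* Every decreasing $x$ is unpredictable. So there are $u_x^+,u_x^-\in T$ that agree up to and including some site, and a mean arc $e_x$ at that position which is on the spine of $x$ in $u_x^+$ but not in $u_x^-$.

In $u_x^-$ this occurrence of $e_x$ is on no spine at all. Its source is reachable from $x$, so if it were on the spine of $x'$, we would have $x\,\rho\,x'$ and hence $x'=x$.

A lap first follows some fixed member of $T$. Then, for each decreasing $x$ in turn, it follows the common part of $u_x^\pm$ and tosses a fair coin when crossing $e_x$.

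- On heads, $e_x$ gets bonus $a$, and $u_x^+$ is completed.
- On tails, $e_x$ gets bonus $-a$, and $u_x^-$ is completed.

The arc $e_x$ holds, because the two possible bounds $v-s\pm a$ are non-negative and have mean $v-s$.

No negative bonus lies on a spine. In lap $j$, the spine of a decreasing $x$ therefore has weight at least $aH_j-L$, where $H_j$ indicates heads for $x$. These variables are i.i.d. with mean $1$. So with positive probability their partial sums $\Sigma_j$ are all non-negative. By independence, this holds for all decreasing $x$ at once with positive probability.

On that event, the spines of $x$ in laps $i+1,\dots,j$ have total weight at least $\Sigma_j-\Sigma_i\ge-ai$. Spines of other variables have non-negative weight. Lem. A.2 gives $(\dagger)$, so the process runs forever.

*Case 3: $T$ does not fork and all arcs are mean.* Form a finite Markov chain whose states are the proper prefixes $c_0t_0\cdots c_k$ of members of $T$. The trivial path is the *root*. From $q$, choose uniformly a member of $T$ properly extending $q$ and take its next step. Return to the root if this completes the chosen member. The chain is irreducible, and each state uses a single site.

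Consider the Markov decision process on pairs $(q,x)$ in which a controller either stops, or chooses an arc $e:x\to y$ of that site and earns $s_e$. The chain then moves to some $q'$, and play continues from $(q',y)$.

Suppose a memoryless policy earns infinite expected reward. It then has a closed recurrent class in which a strict arc is used. This class contains a pair $(\mathrm{root},x)$. Recurrence gives $x\,\rho\,x$, and antisymmetry shows that the class contains no other pair at the root.

So along every member of $T$, the policy traces the spine of $x$. Its choices depend only on the prefix, so $x$ is predictable. It also decreases, and is a witness, which is a contradiction.

Hence all the finitely many memoryless policies have finite reward. For each discount factor, one of them is optimal [24]. The discounted values therefore increase to a finite limit $V$ as the factor tends to $1$. This limit satisfies
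$$V(q,x)\ge s_e+\mathbb E\,V(q',y)$$
for every available arc $e:x\to y$. With sizes $V(q,x)+1$, the Markov chain is a process for $\mathcal G$ that never stops. □

## APPENDIX B: SUPPLEMENTARY MATERIALS FOR SEC. V

*Proof of Thm. V.1.* For a case $c$, an idempotent relation $\rho$ and a set $J$ of its fixed variables, let $T(c,\rho,J)$ be the set of loops at $c$ with relation $\rho$ in which only spines of variables in $J$ have strict arcs.

Some family lacks a witness if and only if there are $c,\rho,J$ such that:

- $T(c,\rho,J)$ is non-empty;
- every $x\in J$ is unpredictable in it and has a mean arc on one of its spines.

For the forward direction, take $J$ to be the set of decreasing variables of the family. For the converse, $T(c,\rho,J)$ itself has no witness.

Each condition asserts the existence of one loop, or of two loops with a common prefix. Guess these one step at a time, together with the relevant spines. For each loop, store only the current case, the current spine variable, and two bits per pair of variables: whether a thread joins them, and whether a thread with a strict arc does. This takes polynomial space. Thm. IV.3 and Savitch's theorem give membership in PSPACE.

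For hardness we reduce from the PSPACE-complete problem of whether given complete deterministic automata over $\Sigma$ accept a common word [19]. The variables are their states and a timer $z$. There is one case for each letter of $\Sigma\cup\{\#\}$, with a single site leading to every case.

- The site of $\alpha\in\Sigma$ has non-strict arcs $q\to\delta(q,\alpha)$ and a strict arc $z\to z$.
- The site of $\#$ has an arc from each state $q$ to the initial state of its automaton, strict exactly when $q$ is not accepting.

All arcs are mean. There are no forks and no fan-out, so the system is unambiguous and every fixed variable is predictable.

If $w$ is accepted by every automaton, the loop $w\#$ forms a family without a witness. Conversely, take a loop $u$ in such a family. It contains $\#$, since otherwise $z$ would be a witness. Each automaton has a fixed state, whose spine has no strict arc. So the word between two consecutive occurrences of $\#$ in $u^\omega$ is accepted by every automaton. □

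*Proof of Thm. V.2.* Take a probabilistic automaton with alphabet $\Sigma$, states $S$, initial state $s_0$, accepting set $F$ and probabilities in $\{0,\frac12,1\}$. Let $p(w)$ be its acceptance probability. It is undecidable whether $p(w)>\frac12$ for some $w$ [20, Thm. 1]. That property is semidecidable, so its complement is not. We build a system that is terminating exactly when there is no such $w$.

*An automaton with charges.* Add letters $\mathsf{test},\mathsf{next},\#$. The state set $Q$ consists of a timer $z$ and two copies, $+$ and $-$, of $S\cup\{\mathsf{idle},\mathsf{done}\}$. Put $F_+=F$ and $F_-=S\setminus F$. In copy $\pm$, with unmentioned states unchanged:

- letters of $\Sigma$ act on $S$ as before;
- $\mathsf{test}$ sends $F_\pm$ to $s_0$, and the rest of $S$ to $\mathsf{idle}$;
- $\mathsf{next}$ sends $S$ to $\mathsf{done}$, and $\mathsf{idle}$ to $s_0$;
- $\#$ sends every state to $s_0$.

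The timer is unchanged, except that under $\#$ it disappears with probability $\frac34$. It is *charged* under every letter. Under $\#$ we also charge $\mathsf{done}$ in copy $-$, and every state except $\mathsf{done}$ in copy $+$.

For $w_j\in\Sigma^*$, the word $w_1\mathsf{test}\cdots w_r\mathsf{test}\,w_{r+1}\mathsf{next}$ takes $s_0$ to $\mathsf{done}$ with probability $\prod_{j\le r}p(w_j)$ in copy $+$, and $\prod_{j\le r}(1-p(w_j))$ in copy $-$. Otherwise it returns to $s_0$. This has two consequences.

(a) Suppose $p\le\frac12$ everywhere, and start each copy with unit mass on $s_0$. Then copy $+$ never has more mass on $\mathsf{done}$ than copy $-$. So the mass charged at each $\#$ is at least $1$.

(b) Suppose $p=p(w)>\frac12$. Let $\alpha_0\alpha_1\cdots$ be the concatenation, over $r\ge1$, of the phases
$$\big((w\,\mathsf{test})^r\,\mathsf{next}\big)^{2^r}\#.$$
In phase $r$ the two copies are charged at most $e^{-(2p)^r}+(2-2p)^r$ in expectation. The phase has length $O(r2^r)$, while the timer's mass is divided by $4$ in each phase. Hence the expected total charge $V_k(q)$ from any position $k$ and state $q$ is finite.

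*The system.* Write the transitions as a partial function $\delta(q,\alpha,i)$ of a uniform $i\in\mathbb Z_4$. The variables are $Q\cup(Q\times\mathbb Z_4)$. Every case has one site, and every arc is mean.

- Each letter $\alpha$ is a case, with successors $(\alpha,j)$ for $j\in\mathbb Z_4$. Its arcs are $q\to(q,i)$ for all $q,i$. They are strict exactly when $q$ is charged under $\alpha$.
- The case $(\alpha,j)$ has every letter as a successor. Its arcs are the non-strict $(q,i)\to\delta(q,\alpha,i+j)$, wherever this is defined.

In situation (b), define a process as follows. State $k$ has case $\alpha_k$ and gives $q$ the size $V_k(q)$. It calls state $(k,j)$ for a uniform $j$. That state has case $(\alpha_k,j)$, gives $(q,i)$ the size $V_{k+1}(\delta(q,\alpha_k,i+j))$, and calls state $k+1$. All other or undefined sizes are $0$. The recurrence for $V_k$ says that every arc holds with equality. By Lem. A.1 the system is not terminating.

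In situation (a), suppose a described term is not AST, and take the chain of Lem. III.1. Fix $k_0$, and at that time put unit mass on $z$ and on both copies of $s_0$. At each step, divide the mass of each variable equally among its outgoing arcs, discarding it if there are none. Call the resulting masses $m_k$.

Each case has one site, so $m_{k+1}$ is $\mathcal F_k$-measurable. Put
$$Z_k=\sum_x\frac{m_k(x)\,|N_k|_x}{d(N_k)},\qquad\Delta_k=\sum_{q\text{ charged at step }k}m_k(q)\,\epsilon(|N_k|_q).$$
By (2) and Def. II.3(iii), $\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k-\Delta_k$. So almost surely (3) holds for every $k_0$.

Over the two steps $\alpha,(\alpha,j)$, the mass on $Q$ evolves exactly as in the automaton, whatever $j$ is. If the path has finitely many $\#$, take $k_0$ at a letter after the last one; the timer then keeps mass $1$ and is charged at every letter. Otherwise take $k_0$ at any letter and use (a).

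Either way, infinitely often some charged $q$ has $m_k(q)\ge\eta=1/|Q|$. At these times $|N_k|_q\le\sup_jZ_j/\eta$, and so
$$\Delta_k\ge\eta\,\epsilon\big(\sup_jZ_j/\eta\big)>0.$$
This contradicts (3), so the system is terminating. □
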